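# Density of states of the Lévy Rosenzweig–Porter model via exchangeability and the Schwarz lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

**Safonova, Feigel'man and Kravtsov used supersymmetry to derive a formula for the mean spectral density of Lévy and Lévy–Rosenzweig–Porter matrices. We give a short elementary proof, for symmetric $\mu$-stable hopping with $0<\mu\le2$ and i.i.d. diagonal disorder with any density. Exchangeability of the sites yields the self-consistency equation, and the Schwarz lemma selects its solution, including at real energies. The integrated density of states differs from the formula by $o(1)$ as the size $N$ grows, uniformly in the energy, the disorder strength $W$ and the hopping exponent $\gamma$. For Gaussian disorder with fixed $W>0$, and $N^{1-\gamma}$ tending to a finite limit, the density also converges pointwise.**

## 1 Introduction

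Random matrices with a strong diagonal and weak all-to-all hopping serve as toy models for states that are extended but not ergodic. The basic example is the Rosenzweig–Porter (RP) ensemble [2]. Its heavy-tailed version, the Lévy-RP ensemble [3], has stable hopping amplitudes of index $\mu$ and typical size $N^{-\gamma/\mu}$. At $\gamma=1$, with no diagonal disorder, it becomes the Lévy ensemble of Cizeau and Bouchaud [4].

The main result of Ref. [1] expresses the mean density of states (DoS) of both ensembles through one complex number, which solves a transcendental equation. The derivation uses a functional Hubbard–Stratonovich transformation and a saddle point in a space of functions of supervectors. These steps are formal, and no rule is given for choosing among the solutions.

For pure Lévy matrices the formula is a theorem of Ben Arous and Guionnet [5], in the sense of weak convergence. Other proofs appear in [6–8]. Belinschi, Dembo and Guionnet [9] added a diagonal of finite variance, for $\mu<2$ and non-real energies. The shortest rigorous route to the density that we know has three stages:

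1. An approximate equation is derived using decoupling and concentration inequalities [7, Sec. 3.1].
2. Its solution is identified near infinity and continued analytically [5].
3. The singularities of this solution on the real axis are analysed [9, Prop. 1.1]. This stage is carried out there without the diagonal.

Here we prove the formula for all $0<\mu\le2$ and any density of the diagonal entries. It defines a continuous probability density (Theorem 1). It gives the integrated DoS at large finite $N$ up to $o(1)$, uniformly in $\gamma$ and $W$ (Theorem 2). These two statements make the result of [1] precise. As a supplement, we prove pointwise convergence for a Gaussian diagonal with fixed $W>0$ when $N^{1-\gamma}$ has a finite limit (Theorem 3). We do not prove the $1/N$ error estimate mentioned in passing in [1].

Two observations shorten the proof. First, exchangeability shows in one line that the *random* order parameter nearly solves the equation, so no concentration inequality is needed. Second, the equation asks for a fixed point of a holomorphic self-map of a sector, even at real energy. The Schwarz lemma therefore gives uniqueness at each energy separately, which removes both the analytic continuation and the singularity analysis. The matrix entries are never truncated.

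The ingredients have precedents. The cavity step goes back to [4, 5], and was applied heuristically to the Lévy-RP model in [10]. Its treatment by Gaussian and one-sided stable variables follows [7], our closest predecessor. The exchangeability argument is modelled on Chatterjee's derivation of mean-field equations for spin systems [11]. Fixed points of holomorphic self-maps were used in free probability by Belinschi and Bercovici [12].

Section 2 derives the formula. Section 3 uses scaling to make it uniform in the parameters. Section 4 treats special cases and pointwise convergence, and Section 5 concludes.

## 2 Density of states of Lévy and Lévy-RP matrices

### 2.1 Definitions

Fix $0<\mu\le2$ and put $a=\mu/2$. We study the real symmetric matrix

$$
H=W\operatorname{diag}(\epsilon_1,\dots,\epsilon_N)+X,\qquad 
\mathbb E\,e^{isX_{jk}}=e^{-\kappa|s|^\mu/N},\qquad \kappa=N^{1-\gamma}. \tag{1}
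$$

Here $W\ge0$, and all the variables $\epsilon_j$ and $X_{jk}$, $j\le k$, are independent. The $\epsilon_j$ are copies of a variable $\epsilon$ with a fixed probability density $P$, and $\hat P(s)=\mathbb E e^{-is\epsilon}$. We treat $\kappa\ge0$ as a free parameter. The mean empirical eigenvalue distribution of $H$ is denoted by $\nu_N$.

For $b\in\{a,1\}$, and with $B=B(\tfrac12,a)$ the Beta function, put

$$
I_b(z,f)=\int_0^\infty t^{b-1}e^{izt/2-ft^a}\hat P(Wt/2)\,dt,\qquad 
\Phi_z(f)=\frac{\kappa}{B}\,I_a(z,f). \tag{2}
$$

The formula of Ref. [1] is

$$
f(E)=\Phi_E\big(f(E)\big),\qquad \rho(E)=\frac1{2\pi}\operatorname{Re}I_1\big(E,f(E)\big). \tag{3}
$$

(One display in [1] has $f(E/2)$ in the second equation. The rescaled equations there agree with (3).) We look for $f(E)$ in the open sector

$$
K=\{f\ne0:\ |\arg f|<\pi a/2\},
$$

and we set $\rho(E)=0$ if there is no solution in $K$.

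We use the one-sided stable variable $A>0$ [13, Ch. XIII], defined by

$$
\mathbb E\,e^{-sA}=e^{-s^a},\qquad \operatorname{Re}s\ge0. \tag{4}
$$

It satisfies $\mathbb EA^q<\infty$ for $0<q<a$. It is unbounded if $a<1$, and equals $1$ if $a=1$. All powers take their principal values, $\eta=\operatorname{Im}z$, and $C$ denotes constants independent of $N$.

### 2.2 Uniqueness of the solution

Suppose that either $\eta\ge0$ and $f\in K$, or $\eta>0$ and $f\in\overline K$. With $A$ independent of $\epsilon$, the variable

$$
w=\tfrac i2(W\epsilon-z)+f^{1/a}A
$$

has positive real part. By (4), $\mathbb E e^{-tw}=e^{izt/2-ft^a}\hat P(Wt/2)$. Integrating over $t$ gives

$$
I_b(z,f)=\Gamma(b)\,\mathbb E\,w^{-b}. \tag{5}
$$

Fubini's theorem applies because $\mathbb E|e^{-tw}|=\exp[-\eta t/2-(t\operatorname{Re}f^{1/a})^a]$.

Let $\kappa>0$. Since $w^{-a}$ lies in the open convex cone $K$, so does $\Phi_z(f)$. Thus $\Phi_z$ is a holomorphic self-map of $K$. It is not the identity, because (2) gives

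$$
|\Phi_z(f)|\le\frac{\kappa}{aB\operatorname{Re}f}. \tag{6}
$$

The sector is conformally equivalent to a disc. By the Schwarz lemma, a holomorphic self-map of a disc with two fixed points is the identity. We have proved the following.

**Lemma 1.** *Let $\kappa>0$ and $\eta\ge0$. Then $\Phi_z$ has at most one fixed point in $K$. If $\eta>0$, it has none on $\partial K$.*

For $\kappa=0$ the only fixed point is $f=0$.

### 2.3 Derivation of the self-consistency equation

Fix $z$ with $\eta>0$. Let $H$ have parameters $(W_N,\kappa_N)$ converging to $(W,\kappa)\in[0,\infty)^2$. The functions $I_b$ and $\Phi=\Phi_z$ refer to the limiting parameters. They are bounded and Lipschitz on $\overline K$, thanks to the factor $e^{-\eta t/2}$ in (2).

Put $g=2i(z-H)^{-1}$, so that

$$
m_N(z):=\int\frac{2i}{z-x}\,\nu_N(dx)=\mathbb E\,g_{11}.
$$

The identity $g+g^*=\eta\,g^*g$ shows that $\operatorname{Re}(h^Tgh)>0$ for real $h\neq0$, and that

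$$
\sum_k|g_{jk}|^2=\frac2\eta\operatorname{Re}g_{jj}\le\frac4{\eta^2}. \tag{7}
$$

Let $H'$ be $H$ without its first row and column. Let $g'$ be the corresponding matrix for $H'$, padded with zeros. The Schur complement formulas read

$$
\frac1{g_{11}}=\frac i2(H_{11}-z)+S,\qquad 
S=\frac14\sum_{j,k\ge2}X_{1j}\,g'_{jk}X_{1k},\qquad 
g_{jj}-g'_{jj}=\frac{g_{1j}^2}{g_{11}}. \tag{8}
$$

Our order parameter is the random number

$$
F=\frac{c_N}{N}\sum_jg_{jj}^{\,a}\in\overline K,\qquad c_N=\frac{\kappa_N\Gamma(a)}B.
$$

Define $F'$ in the same way from $g'$.

**Step 1: removing one row.** For $u,v$ in the closed right half-plane, integration of the derivative along the segment joining them gives $|u^a-v^a|\le2|u-v|^a$. By concavity, (8) and (7),

$$
|F-F'|\le C\Big(\frac1N\sum_j\frac{|g_{1j}|^2}{|g_{11}|}\Big)^a\le C(N\eta)^{-a}. \tag{9}
$$

**Step 2: averaging over that row.** By (4) we may write $X_{1j}=(\kappa_N/N)^{1/\mu}\sqrt{2A_j}\,\zeta_j$ for $j\ge2$. Here the $A_j$ are copies of $A$, the $\zeta_j$ are standard normal, and all are independent of each other and of $(H_{11},H')$. Split $S=S_0+R$ into the terms with $j=k$ and those with $j\ne k$. Put

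$$
M=\frac1N\,\mathbb E\sum_{j,k}|g'_{jk}|^2,
$$

which is bounded by (7).

Averaging over the $\zeta_j$ gives $\mathbb E_\zeta|R|^2\le CN^{-2/a}\sum_{j\ne k}A_jA_k|g'_{jk}|^2$. For $0<q<a$, concavity and subadditivity of $x^q$ then give

$$
\mathbb E|R|^{2q}\le C_qN^{-2q/a}\sum_{j\ne k}\mathbb E|g'_{jk}|^{2q}\le C_q\,N^{2-2q/a}(M/N)^q. \tag{10}
$$

This tends to zero if $q$ is close enough to $a$, so $R\to0$ in probability.

The diagonal part can be averaged over the $A_j$ exactly, by (4):

$$
\mathbb E_A\,e^{-tS_0}=e^{-t^a\tilde F},\qquad 
\tilde F=\frac{\kappa_N}N\sum_{j\ge2}(\zeta_j^2/2)^a\,(g'_{jj})^a .
$$

Since $\mathbb E(\zeta_j^2/2)^a=\Gamma(a)/B$, given $H'$ the variable $\tilde F$ is a sum of independent terms with total mean $F'$. Hence

$$
\mathbb E|\tilde F-F'|^2\le CM^a/N\to0. \tag{11}
$$

All of $S,S_0,\tilde F,F'$ lie in the closed right half-plane, where $e^{-u}$ is bounded and Lipschitz. Therefore $\mathbb E[e^{-tS}\mid H']-e^{-t^aF'}\to0$ in $L^1$ for each $t>0$.

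Now insert (8) into $\Gamma(b)g_{11}^b=\int_0^\infty t^{b-1}e^{-t/g_{11}}dt$. Since $H_{11}$ is independent of $(S,H')$,

$$
\Gamma(b)\,\mathbb E[g_{11}^b\mid H']=\int_0^\infty t^{b-1}k_N(t)\,\mathbb E[e^{-tS}\mid H']\,dt, \tag{12}
$$

where

$$
k_N(t)=\mathbb E\,e^{it(z-H_{11})/2}=e^{izt/2}\,\hat P(W_Nt/2)\,e^{-\kappa_N(t/2)^\mu/N}.
$$

We have $|k_N(t)|\le e^{-\eta t/2}$, so dominated convergence yields

$$
\Gamma(b)\,\mathbb E[g_{11}^b\mid H']-I_b(z,F')\to0\quad\text{in }L^1,\qquad b\in\{a,1\}. \tag{13}
$$

**Step 3: exchangeability.** Put $V=F-\Phi(F)$ and $V'=F'-\Phi(F')$. The function $\psi(v)=\bar v/(1+|v|)$ is bounded and Lipschitz. Relabelling the sites changes neither $F$ nor the law of $H$. Using this and then (9),

$$
\begin{aligned}
\mathbb E\frac{|V|^2}{1+|V|}
&=\mathbb E\big[(c_Ng_{11}^a-\Phi(F))\,\psi(V)\big]\\
&=\mathbb E\big[(c_Ng_{11}^a-\Phi(F'))\,\psi(V')\big]+O\!\left(\frac{1+\mathbb E|g_{11}|^a}{(N\eta)^a}\right).
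\end{aligned} \tag{14}
$$

The error term tends to zero. So does the main term, by (13) with $b=a$, because $V'$ depends only on $H'$. Thus $F-\Phi(F)\to0$ in probability.

The function $|f-\Phi(f)|$ is continuous on $\overline K$ and tends to infinity with $|f|$. We have just seen that its infimum is zero, so it vanishes at some point $f(z)$. By Section 2.2 this point is unique, so the function is bounded away from zero outside any neighbourhood of $f(z)$. Consequently $F$, and with it $F'$, tends to $f(z)$ in probability. Finally, (13) with $b=1$ gives

$$
m_N(z)\to m(z):=I_1\big(z,f(z)\big). \tag{15}
$$

### 2.4 Passing to real energies

For $z=i\eta$ with $\eta\to\infty$, we have $|f(i\eta)|\le C\eta^{-a}$ and $|\eta/w|\le2$. Hence (5) gives $\eta\,m(i\eta)\to2$. By the continuity theorem for Stieltjes transforms [14], this normalization and (15) imply that $\nu_N$ converges weakly to a probability measure $\nu_{W,\kappa}$ with transform $m$. For $\kappa=0$ this measure is the law of $W\epsilon$.

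Now let $\kappa>0$, and let $z_n\to E\in\mathbb R$ from the upper half-plane. We need one fact about the edges of the sector.

**Lemma 2.** *Let $a<1$, and let $f_n\in\overline K$ tend to $f\in\partial K$. Then $\Phi_{z_n}(f_n)$ does not tend to $f$.*

*Proof.* Write $f^{1/a}=iv$ with $v$ real. The variables $w_n$ in (5) tend pointwise to $w=i[(W\epsilon-E)/2+vA]$. It suffices to find a real-linear function $\ell$, nonnegative on $\overline K$, such that $\ell(f)=0$ and $\liminf\ell(w_n^{-a})>0$ with positive probability. Indeed, (5) and Fatou's lemma then give $\liminf\ell(\Phi_{z_n}(f_n))>0$.

If $v=0$, take $\ell(u)=\operatorname{Re}u$, which is at least $|u|\cos(\pi a/2)$ on $\overline K$. If $v\ne0$, take the signed distance to the line through $0$ and $f$, positive on $K$. Since $A$ is unbounded, $w$ is a positive multiple of $iv$ with positive probability. On that event $w^{-a}$ lies on the opposite edge of $K$, where $\ell>0$. ∎

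Put $f_n=f(z_n)$. We claim that

$$
\operatorname{Re}m(z_n)\to2\pi\rho(E). \tag{16}
$$

By (2), $I_b(z_n,\cdot)\to I_b(E,\cdot)$ locally uniformly on $K$. There are two cases.

*Suppose $\Phi_E$ has a fixed point $f(E)\in K$.* It is an isolated zero of $f-\Phi_E(f)$. By Hurwitz's theorem, the maps $\Phi_{z_n}$ have fixed points tending to $f(E)$. By Lemma 1 these are the $f_n$, and (16) follows.

*Suppose it has none.* Then the $f_n$ have no accumulation point in $K$, while $|f_n|\operatorname{Re}f_n\le C$ by (6). If $a<1$, this makes the $f_n$ bounded, so they accumulate on $\partial K$, contrary to Lemma 2. Hence $a=1$, and the same two facts force $\operatorname{Re}f_n\to0$. For $a=1$ we have $m(z_n)=2f_n/\kappa$, so (16) holds with $\rho(E)=0$.

The function $\operatorname{Re}m/2\pi$ is the Poisson integral of $\nu_{W,\kappa}$. By (16) it extends continuously to the real axis, with boundary values $\rho$. Stieltjes inversion gives $\nu_{W,\kappa}(dE)=\rho(E)\,dE$. We collect what has been proved.

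**Theorem 1.** *Let $0<\mu\le2$, $W\ge0$, $\kappa>0$, and let $P$ be any probability density. For every real $E$, the first equation in (3) has at most one solution in $K$, and exactly one if $\mu<2$. The function $\rho$ in (3), taken to be zero where there is no solution, is a continuous probability density. If $(W_N,\kappa_N)\to(W,\kappa)$, then $\nu_N$ converges weakly to $\rho(E)\,dE$.*

By (5), $\rho(E)>0$ whenever the solution exists, hence everywhere if $\mu<2$. For $\mu=2$ we recover the known continuous density of a free convolution with the semicircle law [15].

## 3 Single-parameter scaling and finite sizes

Multiplying $H$ by $\lambda>0$ replaces $(W,\kappa)$ by $(\lambda W,\lambda^\mu\kappa)$. The substitution $t\to t/\lambda$ in (2) shows that (3) transforms accordingly:

$$
E\to\lambda E,\qquad f\to\lambda^af,\qquad\rho\to\rho/\lambda.
$$

Taking $\lambda=\kappa^{-1/\mu}$ recovers the observation of [1] that the rescaled density depends on $W,N,\gamma$ only through $\xi=W^{-1}N^{(1-\gamma)/\mu}$.

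Scaling also gives uniformity in the parameters. Consider the error

$$
\Delta_N(W,\gamma)=\sup_{x\in\mathbb R}\Big|\nu_N\big((-\infty,x]\big)-\int_{-\infty}^x\rho(E)\,dE\Big|,
$$

where $\rho$ is computed with the finite-size value $\kappa=N^{1-\gamma}$. This error is invariant under scaling, so we may assume $W^\mu+\kappa=1$.

Take any sequence of such parameters. By compactness, every subsequence has a further subsequence along which $(W_N,\kappa_N)\to(W,\kappa)$. By Section 2, $\nu_N\to\nu_{W,\kappa}$ weakly along it.

The measures $\nu_{W_N,\kappa_N}$ have the same limit. Indeed, at each $z$ with $\eta>0$ their fixed points are bounded. Every accumulation point is the unique fixed point of the limiting map, so the transforms converge.

The limit $\nu_{W,\kappa}$ has no atoms: its density is given by Theorem 1 if $\kappa>0$, and is $P$ if $\kappa=0$. Weak convergence to a measure without atoms implies uniform convergence of distribution functions. So $\Delta_N\to0$ along the subsequence, which proves the finite-size form of the result.

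**Theorem 2.** *For every $0<\mu\le2$ and every probability density $P$,*

$$
\lim_{N\to\infty}\ \sup_{W\ge0,\ \gamma\in\mathbb R}\Delta_N(W,\gamma)=0.
$$

This covers pure Lévy matrices, both sides of the ergodic transition, and the critical window $\gamma-1=O(1/\ln N)$. For fixed $W>0$ and $\gamma>1$, the limit is the law of $W\epsilon$. For fixed $W$ and $\gamma<1$, the matrix $N^{-(1-\gamma)/\mu}H$ has the pure Lévy limit.

## 4 Special cases and pointwise convergence

This section is not needed for Theorems 1 and 2.

### 4.1 No diagonal disorder

Let $W=0$ and $\kappa=1$. For $\mu=2$, equation (3) becomes $f(f-iE/2)=1/2$. It has a root in $K$ exactly when $|E|<2\sqrt2$, and then $\rho(E)=\frac1{2\pi}\sqrt{2-E^2/4}$. For any $\mu$, at $E=0$ it becomes $f^2=1/(aB)$, which gives

$$
\rho(0)=\frac{\Gamma(1+2/\mu)}{2\pi}\,(aB)^{1/\mu}.
$$

Both expressions agree with [1].

### 4.2 Gaussian diagonal disorder

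Let $P$ be standard Gaussian, fix $W>0$, and let $\kappa_N\to\kappa\in[0,\infty)$. Then

$$
|k_N(t)|\le e^{-W^2t^2/8}\qquad\text{for all }\eta>0. \tag{17}
$$

We show that Section 2.3 remains valid at $z_N=E+i\eta$ with $\eta=N^{-3/5}$, where $\Phi$ and $I_b$ are now evaluated at the real energy $E$. There are three points to check.

1. The Gaussian factor replaces $e^{-\eta t/2}$ in the dominated convergence leading to (13). It also makes $I_b(E,\cdot)$ bounded and Lipschitz on $\overline K$.

2. Equations (12) and (17), applied to $H$ and to $H'$, give $|\mathbb Eg_{jj}|,\,|\mathbb Eg'_{jj}|\le C$. This is Wegner's argument [16]. By (7), $M\le C/\eta$ and $\mathbb E|g_{11}|^2\le C/\eta$. So (9), (11) and, for $q$ close to $a$, (10) still tend to zero. The error term in (14) is $O(N^{-a/10})$.

3. For $\kappa>0$, the map $\Phi_E$ has no fixed point $f\in\partial K$, so Lemma 1 gives uniqueness in $\overline K$. For $a<1$, apply Lemma 2 with $f_n=f$. For $a=1$, $\operatorname{Re}\Phi_E(iv)$ is a positive Gaussian function of the real variable $v$.

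Hence $m_N(z_N)\to I_1(E,f(E))$, with $f(E)=0$ if $\kappa=0$.

It remains to remove $\eta$. The variable $S$ depends on $z$ and the $\epsilon_j$ only through $z-W\epsilon_j$, $j\ge2$. At fixed $X$, Gaussian integration by parts therefore gives

$$
\big|\partial_z\mathbb E_\epsilon e^{-tS}\big|
=W^{-1}\big|\mathbb E_\epsilon[(\epsilon_2+\dots+\epsilon_N)e^{-tS}]\big|\le\sqrt N/W .
$$

By (12) and (17), $m_N$ is Lipschitz on the upper half-plane with constant $C\sqrt N$. Thus it extends to the real axis, and $\nu_N$ has the continuous density $\rho_N=\operatorname{Re}m_N/2\pi$. Moreover, $|m_N(E)-m_N(z_N)|\le CN^{-1/10}$. This proves the following.

**Theorem 3.** *Let $0<\mu\le2$, let $P$ be standard Gaussian, and fix $W>0$. Suppose $N^{1-\gamma_N}\to\kappa\in[0,\infty)$. Then $\rho_N(E)\to\rho(E)$ for every real $E$. Here $\rho$ is given by (3) if $\kappa>0$, and is the density of $W\epsilon$ if $\kappa=0$.*

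## 5 Conclusion

The formula of [1] follows from averaging over one row, one exchangeability identity and the Schwarz lemma. The same argument identifies the physical solution as the only one in the sector $|\arg f|<\pi\mu/4$.

For stable hopping with $0<\mu\le2$ and any diagonal density, the formula gives the integrated DoS uniformly in $W$ and $\gamma$. Pointwise convergence has been shown only under the assumptions of Theorem 3, which include fixed $\gamma\ge1$ and the critical window. We have not shown it for $W=0$ or for fixed $\gamma<1$, and we give no rate of convergence.
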